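# Linear-Time Separation over the Entire Three-Index Assignment Polytope at Diffuse Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Qi separated three classes of facets of the three-index assignment polytope in $O(n^3)$ steps. We solve the separation problem for the entire polytope, exactly and in $O(n^3)$ steps, at every *diffuse* point of the linear relaxation. For any fixed $C$, this covers all points whose components are at most $C/n^2$. Membership of such a point is decided by a transportation problem of bounded size, obtained by merging indices. The result extends to set partitioning with columns of bounded size. It implies that, for fixed $d$, a regular $d$-uniform hypergraph of fixed positive density has a matching that misses a bounded number of vertices, and can be tested for a perfect matching in linear time. Separation becomes NP-hard if $C$ is replaced by any positive power of $n$.

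**Keywords:** Three-index assignment, Facets, Separation, Hypergraph matching

## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets. The linear relaxation of the three-index assignment problem has the feasible set

$$P=\Big\{x\in\mathbb R_+^{I\times J\times K}:\ \sum_{s\ni v}x_s=1\ \text{ for all } v\in I\cup J\cup K\Big\}.\tag{1.1}$$

Its integer points are the assignments, and their convex hull $P_I$ is the three-index assignment polytope. Given $x\in P$, the separation problem asks for an inequality that is valid for $P_I$ and violated by $x$, or for the conclusion that $x\in P_I$.

This problem is NP-hard, and it has been attacked one class of facets at a time. Balas and Saltzman [2] found facets induced by cliques and by odd holes. Balas and Qi [1] separated two clique classes and the five-hole class in $O(n^3)$ steps, which is linear in the number of variables. They needed $O(n^{h+1})$ steps for a subclass of the facets associated with holes of length $2h+1$. Gwan and Qi [11] gave a linear-time procedure for a further class, and Dokka, Mourtos and Spieksma [5] separated two classes in time linear in the support of $x$. The odd hole inequalities are $\{0,\frac12\}$-cuts, whose separation is NP-hard for general matrices with three odd entries per column [3].

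The procedures of [1] rest on the fact that a violated inequality of small size forces some pair sum $x(u,v):=\sum\{x_s:u,v\in s\}$ to be large, and that large sums are few. This raises the question of what can cut off a point that has hardly any large sums. Such a point need not lie in $P_I$. For example, let $Q$ contain the same odd number, about $n/2$, of elements from each of $I,J,K$. There is an $x\in P$ with components $O(n^{-2})$ supported on the triples that meet $Q$ evenly. It violates an odd hole inequality with $h$ about $3n/4$.

We answer the question under the following hypothesis. Fix $C$, let $\delta=\delta(C)>0$ be sufficiently small, and suppose that all but at most $C$ of the $3n$ indices $v$ satisfy

$$|\{s\ni v:\ x_s\ge 1/(Cn^2)\}|\ge n^2/C,\tag{1.2}$$

$$x(u,v)\le\delta\quad\text{for all }u\ne v.\tag{1.3}$$

**At such a point the separation problem for all of $P_I$ can be solved exactly and deterministically in $O(n^3)$ steps.** The algorithm partitions the indices into a bounded number of parts. If $x\notin P_I$, it returns a violated inequality whose coefficients are bounded integers, constant on the blocks of this partition. No tolerance is involved: $x$ may be arbitrarily close to the boundary of $P_I$.

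The closest earlier results are on hypergraph matchings. By the work of Pippenger and Spencer [19] and Kahn [14], small pair sums imply that $(1-\varepsilon)x$ is a convex combination of partial matchings. The factor $1-\varepsilon$ hides obstructions like the one above. Keevash and Mycroft [16] described such obstructions by lattices. Keevash, Knox and Mycroft [15] and Han and Treglown [12] used lattices to decide, under degree conditions, whether a dense hypergraph has a perfect matching. Those results concern the existence of one matching, whereas we must represent a prescribed point exactly. We use their lattice viewpoint, which is also that of Gomory's group relaxation [9].

In Section 2 we sort the indices into classes whose members can replace each other. In Section 3 we give the separation algorithm, and in Section 4 we prove that every point it accepts belongs to the polytope. These sections treat set partitioning with columns of any bounded size $d$. For $d=2$ that polytope is described everywhere by Edmonds [6]. Section 5 draws consequences for facets, optimization and matchings. Section 6 shows that neither (1.2) nor (1.3) can be dropped unless P = NP.

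A step is an arithmetic operation or a comparison. Constants in running times depend on $C$ and $d$. We write $x(Z)=\sum_{s\in Z}x_s$ for a family $Z$, and $\|\cdot\|$ for the $\ell_1$ norm.

## 2. Classes of Interchangeable Indices

Fix integers $d\ge2$ and $C\ge1$. Let $R$ be a set of $N$ *indices*, and let $S$ be the family of its nonempty subsets of size at most $d$, called *columns*. Put $x(v)=\sum_{s\ni v}x_s$ and

$$P^d=\{x\in\mathbb R_+^S:\ x(v)=1\text{ for all }v\in R\}.$$

A *matching* is a set of disjoint columns. Let $P^d_I$ be the convex hull of the perfect matchings, that is, of the integer points of $P^d$. For $d=3$ and $R=I\cup J\cup K$, the polytopes $P$ and $P_I$ are faces of $P^d$ and $P^d_I$.

Give each set $f\subseteq R$ with $0\le|f|\le d-1$ the measure $\nu(f)=N^{-|f|}$. The total measure is less than 3, and

$$\nu\{f:f\cap Y\neq\emptyset\}\le 3|Y|/N\quad\text{for all }Y\subseteq R.\tag{2.1}$$

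Given $x\in P^d$, call a column $s$ *thick* if $x_s\ge N^{1-|s|}/C$. Let $L(v)$ be the family of sets $f\not\ni v$ such that $f+v:=f\cup\{v\}$ is thick. Call $v$ *regular* if $\nu(L(v))\ge1/C$ and $x(u,v)\le\delta$ for all $u\ne v$. The point $x$ is *$(C,\delta)$-diffuse* if at most $C$ indices are irregular.

Throughout Sections 2–4, $x$ is $(C,\delta)$-diffuse and $N$ is sufficiently large.

Let $R(f)$ be the set of regular $u$ with $f\in L(u)$. Put $\omega(u,u')=\nu(L(u)\cap L(u'))$, and extend $\omega$ to sets by summation. For sets $A,B$ of regular indices,

$$\omega(A,B)=\sum_f\nu(f)\,|A\cap R(f)|\,|B\cap R(f)|.\tag{2.2}$$

We use the constants

$$\sigma=\frac1{144C^2},\quad q=\frac1\sigma,\quad q'=(q+1)^{d-1},\quad \mu_1=\frac1{2Cq'},\quad\mu_2=\frac{\mu_1}{6qq'},\quad\mu=\frac{\mu_1\mu_2}{2d},$$

$$\beta_0=\frac\sigma{3C^2},\quad\gamma=\min\Big\{\frac{\beta_0}6,\frac\mu{2d}\Big\},\quad\zeta=\frac{\gamma^2}4,\quad\beta_1=6\sigma\zeta,\quad\beta=\min\Big\{\frac{\beta_0}2,\beta_1\zeta\Big\}.$$

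Evaluating $\omega$ on all pairs would take too long. As in [17], we use the edges of an expander instead. By the expander mixing lemma, applied to a fixed power of a Margulis graph restricted to $N$ of its vertices [13], one can construct in $O(N)$ steps a multiset $E$ of $O(N)$ ordered pairs such that

$$\left|\frac{|E\cap(A\times B)|}{|E|}-\frac{|A||B|}{N^2}\right|\le\frac{\beta_1\zeta}3\quad\text{for all }A,B\subseteq R.\tag{2.3}$$

Call a pair in $E$ *poor* if its $\omega$-value is less than $\beta_1$. Given disjoint classes $R_1,\dots,R_q$, the *pattern* of a subset $f$ of their union is the vector $(|f\cap R_i|)_{i\le q}$. Other sets have no pattern. Let $e_i$ be the $i$th unit vector.

**Algorithm 2.1.** Let $U$ be the set of regular indices. All classes are initially empty.

*Step 1.* While $|U|>N/(12C)$, do the following. Find an $f$ such that $Y=R(f)\cap U$ has at least $2\sigma N$ elements and $R(f)\times R(f)$ contains at most $\zeta|E|$ poor pairs. Take $\{u\in Y:\omega(u,Y)\ge\beta_0N\}$ as the next class, and delete it from $U$.

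*Step 2.* For each regular $v$, choose a pattern $p_v$ such that the members of $L(v)$ with this pattern have measure at least $\mu_1$.

*Step 3.* Group the members $v$ of each class according to $p_v$. Remove from the classes every group with fewer than $\mu_2N$ members. ∎

**Theorem 2.2.** *Algorithm 2.1 can be carried out in $O(N^d)$ steps. Its final classes have the following properties.*

*(i) For each regular $v$, the members of $L(v)$ with pattern $p_v$ have measure at least $\mu$.*

*(ii) If $v\in R_i$ and $j=1+\|p_v\|$, then at least $\mu N^j$ thick columns have pattern $e_i+p_v$.*

*(iii) For each $A\subseteq R_i$ with $|A|\ge\mu N/(2d)$, there is a set $B(A)\subseteq R$ such that $\omega(u,B(A))\ge\beta N$ for all $u\in R_i$, and $\omega(u',A)\ge\beta N$ for all $u'\in B(A)$.*

**Proof:** The choice of $f$ in Step 1 is an instance of dependent random choice [8]. Let $b_f|E|$ be the number of poor pairs in $R(f)\times R(f)$. Then $\sum_f\nu(f)b_f\le\beta_1$, so

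$$\sum_f\nu(f)\Big(\frac{|R(f)\cap U|}N-\frac{b_f}\zeta\Big)\ge12\sigma-6\sigma.$$

For some $f$ the bracket is at least $2\sigma$, and this $f$ is as required.

Let $Y'$ be the part of $Y$ left out of the new class. By (2.2) and the Cauchy–Schwarz inequality,

$$|Y'|^2/(3C^2)\le\omega(Y',Y')\le\beta_0N|Y'|.$$

Hence $|Y'|\le\sigma N$. Each class therefore has at least $\sigma N$ members when it is formed, and at most $q$ classes are formed.

After Step 1, at most $N/(6C)$ indices lie outside the classes. By (2.1), the members of $L(v)$ that have a pattern have measure at least $1/(2C)$. There are at most $q'$ patterns, so Step 2 is possible. Step 3 removes at most $\mu_1N/6$ indices, which leaves measure at least $\mu_1/2$ with pattern $p_v$. This proves (i). Summing over the at least $\mu_2N$ members of a surviving group counts each column at most $d$ times, and gives (ii).

For (iii), let $Y$ be the set from which $R_i$ was formed, and let $A,B\subseteq Y$ have at least $\gamma N$ elements each. By (2.3), $A\times B$ contains at least $3\zeta|E|$ pairs of $E$, of which at least $2\zeta|E|$ are not poor. Applying (2.3) to each term of (2.2) gives

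$$2\zeta\beta_1\le\frac1{|E|}\sum_{(u,u')\in E\cap(A\times B)}\omega(u,u')\le\frac{\omega(A,B)}{N^2}+\beta_1\zeta.$$

Thus $\omega(A,B)\ge\beta N^2$. It follows that $B(A):=\{u'\in Y:\omega(u',A)\ge\beta N\}$ omits fewer than $\gamma N$ elements of $Y$. For $u\in R_i$ we get $\omega(u,B(A))\ge(\beta_0-3\gamma)N\ge\beta N$.

As for the complexity, the regular indices and the poor pairs are found in $O(N^d)$ steps. Each of the $O(N^{d-1})$ sets $f$ is tested in $O(N)$ steps. All values $\omega(u,Y)$ are obtained from the numbers $|R(f)\cap Y|$ in $O(N^d)$ steps. Steps 2 and 3 need one pass over the columns. ∎

## 3. The Separation Algorithm

Let $R_0$ be the set of regular indices outside the classes. Define a label $\pi(v)\in\mathbb Z^q$ by

$$\pi(v)=e_i\ \ (v\in R_i,\ i\ge1),\qquad\pi(v)=-p_v\ \ (v\in R_0),\qquad\pi(v)=0\ \ (v\text{ irregular}),$$

and extend $\pi$ to sets by summation. The *type* of a column $s$ is $\pi(s)$. All types belong to the finite set $\Theta=\{g\in\mathbb Z^q:\|g\|\le d^2\}$. With $b=\pi(R)$, we have

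$$\sum_sy_s\pi(s)=b\quad\text{for all }y\in P^d.\tag{3.1}$$

By a *list* we mean a multiset. Let $\Lambda$ be a lattice generated by a subset of $\Theta$, and let $g\in\mathbb Z^q$. There are only finitely many minimal nonempty lists of members of $\Theta$ with sum congruent to $g$ modulo $\Lambda$, because antichains in $\mathbb Z_+^\Theta$ are finite (Dickson's lemma). Let $t_0$ bound their length for $g=0$ and all such $\Lambda$.

The remaining constants are chosen in the following order.

1. A sufficiently small $\theta>0$, and $\eta=\min\{\theta,\ \mu/(2C),\ \beta/(8C),\ 1/(4dt_0)\}$.
2. A sufficiently fast growing function $F$.
3. A sufficiently small $\delta>0$, and a sufficiently large lower bound on $N$.

The requirements on $\theta$ and $F$ appear in Section 4.

Let $m_g$ be the total $x$-value of the columns of type $g$. Let $\kappa$ be the first of the numbers $1,F(1),F(F(1)),\dots$ for which no $m_g$ lies in $(\kappa,F(\kappa)]$. It is among the first $|\Theta|+1$ of them. A quantity is *$\kappa$-bounded* if it is bounded by a function of $\kappa$ and of the constants chosen before $F$. Once $F$ is fixed, such a quantity is bounded in terms of $C$ and $d$.

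Call a type $g$ *rare* if $m_g\le\kappa$, and *abundant* otherwise. From now on $\Lambda$ is the lattice generated by the abundant types, and $\equiv$ denotes congruence modulo $\Lambda$.

Let $T$ consist of the irregular indices and of those at which the columns of rare type have total value greater than $\eta/2$. A column is *special* if it has rare type or meets $T$, and *plain* otherwise. Let $X$ be the set of special columns, including those with $x_s=0$. Then

$$|T|\le C+2d|\Theta|\kappa/\eta,\qquad x(X)\le|\Theta|\kappa+|T|,$$

so both numbers are $\kappa$-bounded. We take $\delta$ so small that $|T|\delta\le\eta/2$. Then

$$\sum\{x_s:s\in X,\ v\in s\}\le\eta\quad\text{for all }v\notin T.\tag{3.2}$$

By (3.1), the vector $b-\sum\{\lfloor m_g\rfloor g:g\text{ abundant}\}$ has $\kappa$-bounded norm, and it is congruent to $b$. Dickson's lemma therefore gives a $\kappa$-bounded integer $t\ge t_0$ with the following property.

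**(3.3)** *If $\|g\|\le d^2|T|$, every list of members of $\Theta$ with sum $\equiv b-g$ has a sublist of length at most $t-|T|$ with sum $\equiv b-g$.*

Adjoin to $X$ a dummy element $*$, regarded as an empty set. For $z\in P^d$, let $\hat z$ be the restriction of $z$ to $X$, extended by $z_*=1$. Two sorts of lists are *admissible*.

- A *main list* consists of $*$ and at most $t$ special columns, which cover each index of $T$ exactly once and whose types have sum $\equiv b$.
- A *null list* consists of between 1 and $t_0$ special columns, which avoid $T$ and whose types have sum $\equiv0$.

The *kind* of $s\in X$ is the pair $(\pi(s),s\cap T)$, and $*$ has a kind of its own. Admissibility depends only on the kinds of the entries.

For $Q\subseteq R$, let $\mathcal C(Q)$ be the cone generated by the multiplicity vectors of the admissible lists in which no two entries share an index of $Q$. Enlarging $Q$ can only shrink $\mathcal C(Q)$.

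Partition $X\cup\{*\}$ into *$Q$-cells* according to kind and intersection with $Q$. Replacing an entry of a generating list by another member of its cell gives a generating list. Hence a nonnegative vector lies in $\mathcal C(Q)$ if and only if its vector of cell sums lies in the image $\bar{\mathcal C}(Q)$ of that cone. For the "if" part, draw each entry from its cell with probabilities proportional to the given vector.

Call an index $v\notin Q$ *heavy for $Q$* if, for some $Q$-cell $Z$,

$$\sum\{x_s:s\in Z,\ v\in s\}>x(Z)/(2dt).$$

As in [1], the point is that few indices are heavy: each cell contributes at most $2d^2t$ of them. The constant $\ell$ below is that of Lemma 3.4.

**Algorithm 3.1.** Let $x\in P^d$ be $(C,\delta)$-diffuse.

*Step 1.* Apply Algorithm 2.1. Compute $\pi$, $\kappa$, $\Lambda$, $T$ and $X$.

*Step 2.* Set $Q:=T$. Repeat $\ell$ times: add to $Q$ all indices that are heavy for $Q$.

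*Step 3.* If the vector of $Q$-cell sums of $\hat x$ lies in $\bar{\mathcal C}(Q)$, report that $x\in P^d_I$. Otherwise return an inequality of $\bar{\mathcal C}(Q)$ that it violates, written in the original variables. ∎

**Theorem 3.2.** *For all $d\ge2$ and $C\ge1$ there are $\delta>0$ and $r$ such that, for $(C,\delta)$-diffuse $x\in P^d$, Algorithm 3.1 decides in $O(N^d)$ steps whether $x\in P^d_I$. It also yields a partition of $R$ into at most $r$ parts. If $x\notin P^d_I$, it returns an inequality $az\ge a_0$ that is valid for $P^d_I$ and violated by $x$. All coefficients, including $a_0$, are integers of absolute value at most $r$, and $a_s$ depends only on how many elements $s$ has in each part.*

For $N$ below the fixed lower bound, the algorithm is understood to use singleton parts and a complete description of $P^d_I$. The proof uses three lemmas and the main result of the next section.

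**Lemma 3.3.** *The special columns of a perfect matching, together with $*$, can be partitioned into one main list and some null lists. Hence $\hat z\in\mathcal C(R)$ for all $z\in P_I^d$.*

**Proof:** Plain columns have types in $\Lambda$, so the special columns of the matching have types with sum $\equiv b$. At most $|T|$ of them meet $T$. Property (3.3), applied to the others, extends these to a main list. What remains has sum $\equiv0$ and splits into minimal nonempty lists with sum $\equiv0$. ∎

**Lemma 3.4.** *There is a constant $\ell$ such that, if $\hat x\notin\mathcal C(R)$, then $\hat x\notin\mathcal C(Q^*)$ for some $Q^*$ with $|Q^*|\le\ell$.*

**Proof:** Choose $a$ nonnegative on $\mathcal C(R)$ with $a\hat x<0$. For each kind we maintain a family of weighted sets, starting with the elements $s$ of that kind and the weights $a_s$. Two properties will be preserved.

(a) Every list of pairwise disjoint sets from the families, whose kinds are those of an admissible list, has nonnegative total weight. Empty sets may be repeated.

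(b) Every $s\in X\cup\{*\}$ contains a set of its own kind with weight at most $a_s$.

Suppose that some family contains a sunflower with $dt+1$ nonempty petals. Replace a member of largest weight in this sunflower by the core, with the same weight. If the core is already present, keep the smaller of its two weights. Property (b) clearly persists.

For (a), consider a disjoint list that uses the new core. The other entries cover at most $dt$ indices, so some petal avoids them. The core can thus be replaced by an old member of the sunflower without losing disjointness or increasing the weight. Doing this for each occurrence gives a list from the old families, and (a) follows.

Each replacement decreases the total size of the sets, so the process stops. The sunflower lemma [7] says that a family of sets of size at most $d$ with no sunflower of a given size has bounded cardinality. The number of kinds is bounded, so the union $Q^*$ of the final sets has bounded size. By (a) and (b), $a$ is nonnegative on every generator of $\mathcal C(Q^*)$. ∎

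**Lemma 3.5.** *If $\hat x\in\mathcal C(Q)$ and no index of $Q^*\setminus Q$ is heavy for $Q$, then $\hat x\in\mathcal C(Q\cup Q^*)$.*

**Proof:** Write the vector of cell sums of $\hat x$ as a positive combination of generators of $\bar{\mathcal C}(Q)$. Let $(Z_1,\dots,Z_j)$, $j\le t+1$, be one of the lists of cells used. It suffices to find a random list $(s_1,\dots,s_j)$ in which $s_i$ is distributed on $Z_i$ in proportion to $x$, and no two entries share an index of $Q^*\setminus Q$.

Suppose that $(s_1,\dots,s_{i-1})$ has been constructed. No index of $Q^*\setminus Q$ is heavy, so each fixed value of this list conflicts with a random $s_i$ with probability at most $dt/(2dt)=1/2$. Likewise, each fixed $s_i$ conflicts with the random list with probability at most $1/2$.

Thus a nonempty set of lists is compatible with at least half the mass of $Z_i$, and a set of probability above $1/2$ is compatible with all of it. The weighted form of Hall's theorem gives a coupling without conflicts. ∎

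**Proof of Theorem 3.2:** By Lemma 3.3, an inequality returned in Step 3 is valid for $P^d_I$.

Suppose that none is returned. Then $\hat x\in\mathcal C(Q)$ for the final $Q$, and so for every earlier one. Assume that $\hat x\notin\mathcal C(R)$, and take $Q^*$ from Lemma 3.4. By Lemma 3.5, each round of Step 2 adds an index of $Q^*$ to $Q$. The final $Q$ therefore contains $Q^*$, a contradiction. Hence $\hat x\in\mathcal C(R)$, and Theorem 4.1 below gives $x\in P^d_I$.

We turn to the complexity. Step 1 takes $O(N^d)$ steps. A bounded $Q$ has a bounded number of cells, and hence of heavy indices, and these are found in one pass over the columns. So $Q$ remains bounded, and Step 2 takes $O(N^d)$ steps.

The cone $\bar{\mathcal C}(Q)$ has bounded dimension and bounded integer generators. It is therefore one of finitely many cones, each with a fixed description by integer inequalities. After the cell sums are formed, Step 3 takes $O(1)$ steps. The required partition consists of the singletons of $Q$ and the level sets of $\pi$ on $R\setminus Q$. ∎

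## 4. Points Accepted by the Algorithm

We keep the notation of Section 3.

**Theorem 4.1.** *If $x$ is $(C,\delta)$-diffuse and $\hat x\in\mathcal C(R)$, then $x\in P^d_I$.*

We shall construct random perfect matchings whose mean equals $x$ on the special columns and is close to a prescribed vector on the plain ones. Exactness will come from the freedom to vary that vector.

The first lemma is a form of the random greedy packing theorem; compare Spencer [21] and Kahn [14]. We include a proof because we need it column by column.

**Lemma 4.2.** *Let $0<c<1$ and $c'=c^2/(2^{d+5}d)$. For all $\varepsilon\in(0,1)$ and $m$ there is $\xi>0$ such that the following holds when $N\ge1/\xi$.*

*Let $y\ge0$ be weights on the columns, parallel copies being allowed, with $y(v)\le1$ and $y(u,v)\le\xi$ for all $u\neq v$. Let there be given at most $m$ vectors $a$ with entries in $[0,d]$ and $ay\ge1/\xi$, and at most $N^{d+2}$ families $\mathcal B$ with $y(\mathcal B)\ge cN$. Then there is a random matching $M$ such that*

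*(i) $\Pr(s\in M)=(1\pm\varepsilon)y_s$ for all $s$;*

*(ii) $\Pr(s\in M\text{ and }v\text{ is uncovered})\le2y_s(1-y(v)+\varepsilon)$ for all $s$ and $v$;*

*(iii) with probability one, $a(M)=(1\pm\varepsilon)ay$ and $|M\cap\mathcal B|\ge c'N$ for all the given $a$ and $\mathcal B$.*

**Proof:** Discard the columns of weight zero. Add artificial singletons so that each index has total weight 1; they are dropped from $M$ at the end. Put $\tau_0=1-\varepsilon/2$ and $\lambda=(1-\tau_0)^{-d}$.

During the times $0\le\tau\le\tau_0$, each column $s$ arrives according to an independent Poisson process of rate $y_s(1-\tau)^{-|s|}$. It is accepted if all its indices are still uncovered. Below, $o(1)$ refers to $\xi\to0$ and is uniform over all instances.

Let $Z$ be a matching of size $l\le3$, and let $U$ be a set of indices disjoint from its columns. Define $G_{Z,U}(\tau)$ as the probability that at time $\tau$ all of $Z$ has been accepted and all of $U$ is uncovered, divided by $\prod_{s\in Z}y_s$. Then $G_{Z,U}\le\lambda^l$ and

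$$G_{Z,U}'=\sum_{s\in Z}(1-\tau)^{-|s|}G_{Z-s,\,U\cup s}-\sum_{s}y_s(1-\tau)^{-|s|}G_{Z,\,U\cup s},$$

where the second sum is over the columns that meet $U$ and avoid the columns of $Z$. We claim that, for bounded $|U|$,

$$G_{Z,U}(\tau)=\tau^l(1-\tau)^{|U|}+o(1).\tag{4.1}$$

By induction on $l$, the first sum is $l\tau^{l-1}(1-\tau)^{|U|}+o(1)$; it is absent for $l=0$. In the second sum, the columns meeting $U$ exactly once have total weight $|U|+o(1)$, and the others have weight $o(1)$. So the main term in (4.1) satisfies the equation up to $o(1)$.

Let $\Delta_j(\tau)$ be the limit, as $\xi\to0$, of the supremum of the error in (4.1) over all instances, all $|U|\le j$ and all times up to $\tau$. If $\Delta_j(\tau_1)=0$ for every $j$, as is the case for $\tau_1=0$, then

$$\Delta_j(\tau)\le j\lambda\int_{\tau_1}^\tau\Delta_{j+d}.$$

Iterating $i$ times bounds $\Delta_j(\tau)$ by

$$(\lambda^l+1)\,j(j+d)\cdots(j+(i-1)d)\,\frac{\lambda^i(\tau-\tau_1)^i}{i!}.$$

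This tends to zero with $i$ if $\tau-\tau_1\le1/(2d\lambda)$. Finitely many such intervals cover $[0,\tau_0]$, which proves (4.1). In particular,

$$\Pr(Z\subseteq M)=(\tau_0^{\,l}+o(1))\prod_{s\in Z}y_s.\tag{4.2}$$

For $v\notin s$, subtract from $\Pr(s\in M)$ the probabilities that both $s$ and an original column through $v$ are accepted. By (4.2), the probability in (ii) is at most $y_s(1-y(v)+\varepsilon/2+o(1))$. For $v\in s$ it is zero.

The columns meeting a given $s$ have total weight at most $d$. So (4.2) also shows that $a(M)/ay$ has mean $\tau_0+o(1)$ and second moment at most $\tau_0^2+o(1)$, both unconditionally and given $s\in M$. By Chebyshev's inequality, the first requirement in (iii) fails with probability $o(1)$ in either case.

For the second requirement, put $\alpha=c/(2^{d+3}d)$. The number of arrivals up to time $\alpha$ is Poisson with mean at most $cN/(8d)$. As long as there have been at most $cN/(2d)$ arrivals, at most $cN/2$ indices are covered, so members of $\mathcal B$ are accepted at rate at least $cN/2$. Poisson tail bounds give $|M\cap\mathcal B|\ge\alpha cN/4=c'N$ for all $\mathcal B$, except with probability $e^{-\Omega(N)}$.

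This argument is unaffected if an extra arrival of $s$ is inserted at any given time. Integrating over that time, the probability that $s$ arrives and the requirement fails is at most $\lambda y_se^{-\Omega(N)}$.

Thus the event in (iii) has probability $1-o(1)$, also given $s\in M$ for any $s$. Conditioning on it proves the lemma. ∎

The next lemma completes such a matching by local exchanges, in the manner of the absorbing method [20]. Let $w=d(t+4x(X))$, which is $\kappa$-bounded.

**Lemma 4.3.** *Let $y\in P^d$ agree with $x$ on $X$ and satisfy $|y_s-x_s|\le x_s/2$ elsewhere. Let $W$ be a random set that always satisfies $T\subseteq W$, $|W|\le w$ and $\pi(W)\equiv b$. Then there is a random perfect matching $M^*$ of $R\setminus W$ consisting of plain columns in the support of $x$. If $\Pr(v\in W)\le\eta$ for all $v\notin T$, then moreover*

$$|\Pr(s\in M^*)-y_s|\le x_s/4\quad\text{for all plain }s.\tag{4.3}$$

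**Proof:** Put $\rho=\mu/(4C)$, $c=\beta/(8Cd)$ and $\varepsilon=\rho\theta/4$. Take $c'$ and $\xi$ from Lemma 4.2, with $m=|\Theta|+1$, and require $\delta\le\xi/3$. Note that $c'$ does not depend on $\theta$. The constants implied by $O(\theta)$ below are all fixed before $\theta$ is chosen.

Let $D=\{e_i+p_v:i\ge1,\ v\in R_i\}$. By Theorem 2.2(ii), each $g\in D$ has $m_g\ge\mu N/C$, so it is abundant. Call the types in $D\cup\{0\}$ *flexible*.

*Quotas.* For abundant $g$, let $m'_g$ be the $y$-value of the plain columns of type $g$. Then $m'_g\ge(F(\kappa)-|T|)/2$. The vector $b-\pi(W)-\sum_g\lfloor m'_g\rfloor g$ lies in $\Lambda$, and by (3.1) its norm is $\kappa$-bounded. It is therefore an integer combination of abundant types with $\kappa$-bounded coefficients. So there are integers $n_g$, depending on $W$, with

$$\sum_{g\text{ abundant}}n_gg=\pi(R\setminus W)\tag{4.4}$$

and with $|n_g-m'_g|$ $\kappa$-bounded. We choose $F$ to grow so fast that

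$$|n_g-m'_g|+w\le\rho\theta m'_g/2\qquad\text{and}\qquad m'_g\ge2/\xi.\tag{4.5}$$

*Weights.* Put $\bar y_s=(1-\theta)y_s$ on the plain columns of flexible type, $\bar y_s=(1+\rho\theta)y_s$ on the other plain columns, and $\bar y_s=0$ on $X$.

Let $v\notin T$. If $f$ has pattern $p_v$, then $f+v$ has flexible type. By Theorem 2.2(i) and (3.2), the plain flexible columns through $v$ have $y$-value at least $(\mu/C-\eta)/2\ge\rho$. Hence

$$1-2\theta\le\bar y(v)\le1\quad\text{for all }v\notin T.\tag{4.6}$$

All pair sums of $\bar y$ are at most $3\delta$. A thick plain column $s$ has $\bar y_s\ge N^{1-|s|}/(4C)$. Split it into two parallel copies, one of which is *marked* and has exactly this weight.

*Targets.* For $g\in D$, the targets are the thick plain columns of pattern $g$. For $v\in R_0\setminus T$, the targets are the sets $f\in L(v)$ of pattern $p_v$ with $f+v$ plain. In each case there are at least $\mu N^j/2$ targets, where $j$ is their size. In the first case this holds because at most $Cx(X)N^{j-1}$ thick columns of size $j$ are special. In the second it holds because, by (3.2),

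$$\nu\{f\in L(v):f+v\in X\}\le C\eta\quad\text{for all }v\notin T.\tag{4.7}$$

Write each target as a sequence, in order of class. Within each family of targets, whenever a proper prefix has fewer than $\mu N/(2d)$ possible next entries, delete all targets with that prefix. Fewer than $\mu N^j/(2d)$ targets are lost for each length of prefix, so some remain.

Every proper prefix of a remaining target now has a set $A$ of at least $\mu N/(2d)$ possible next entries, all in one class. Call these sets *destinations*. There are $O(N^d)$ of them, and Theorem 2.2(iii) applies to each.

*Exchange families.* Let $u\notin T$ and $Y\subseteq R$ satisfy $\omega(u,Y)\ge\beta N$. Let $\mathcal B(u,Y)$ consist of the marked columns $f+u'$ such that $u'\in Y\setminus\{u\}$, $f\in L(u)\cap L(u')$, and $f+u$ is plain. Fix one such representation for each member. A column has at most $d$ representations, so (4.7) gives

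$$\bar y(\mathcal B(u,Y))\ge\frac{\beta N-3(|T|+1)-2C\eta N}{4Cd}\ge cN.$$

We use these families for $Y=A$ and $Y=B(A)$, where $A$ is a destination. There are at most $N^{d+2}$ of them.

*The initial matching.* Independently of $W$, draw $M$ from Lemma 4.2 for the weights $\bar y$ and the exchange families. As the vectors $a$, take the indicators of the abundant types and the vector of column sizes.

Delete from $M$ the at most $w$ columns that meet $W$. For an abundant type $g$ that is not flexible, $M$ had between $(1+\rho\theta/2)m'_g$ and $(1+3\rho\theta/2)m'_g$ columns of type $g$. By (4.5), at least $n_g$ remain. Keep a uniformly random subset of exactly $n_g$ of them, which deletes a fraction $O(\theta)$. For $g\in D$, the number of columns of type $g$ is at most $(1-\theta/2)m'_g\le n_g$.

Let $U$ be the set of indices of $R\setminus W$ that are now uncovered. By (4.6) and Lemma 4.2(iii), $|U|=O(\theta)N$. By (4.4), $\pi(U)=\sum_{g\in D}r_gg$ for some integers $r_g\ge0$. Since $U$ avoids $T$, this says that

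$$\sum_{i\ge1}|U\cap R_i|\,e_i=\sum_{g\in D}r_gg+\sum_{v\in U\cap R_0}p_v.$$

We can therefore partition $U\setminus R_0$ into $r_g$ groups of pattern $g$ for each $g\in D$, and one possibly empty group of pattern $p_v$ for each $v\in U\cap R_0$.

*Completion.* Call an uncovered index outside $W$ a *vacancy*. To *move* a vacancy $u$ into $Y$, choose uniformly a column $f+u'$ of $M\cap\mathcal B(u,Y)$ that is still present, and replace it by $f+u$. The vacancy is then at $u'$. New columns are never removed.

Treat the groups one at a time, and the members of a group in order of class. Let $A$ be the destination determined by the final positions of the earlier members. Move the next member into $B(A)$, and from there into $A$. When the group is finished, its vacancies form a target. Add this target as a column, together with $v$ if the group belongs to $v\in R_0$.

There are at most $2|U|$ moves, so only $O(\theta)N$ columns of $M$ are ever removed. For small $\theta$, every move has at least $c'N/2$ choices. The procedure thus always ends with a perfect matching $M^*$ of $R\setminus W$, and all new columns are thick and plain.

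*Probabilities.* Assume now that $\Pr(v\in W)\le\eta$ for $v\notin T$, and condition on $M$. A given column of $M$ meets $W$ with probability at most $d\eta$. It is deleted to meet a quota with probability $O(\theta)$. It is chosen in a move with probability at most $O(\theta)N\cdot2/(c'N)$. So it is removed with probability $O(\theta)$.

By Lemma 4.2(i), a plain column $s$ therefore lies in $M$ and survives with probability $(1\pm O(\theta))y_s$. By Lemma 4.2(i), (ii) and (4.6), we also have, for every $u\notin T$ and every marked column $s'$,

$$\Pr(u\text{ is ever a vacancy})=O(\theta),\qquad\Pr(s'\in M,\ u\text{ is ever a vacancy})=O(\theta)N^{1-|s'|}.\tag{4.8}$$

A thick plain column $s$ can be created in three ways.

- It arises as $f+u$ in a move from $u$. There are at most $d$ choices of $u$, and at most $N$ choices of the marked column $f+u'$. An index is the origin of at most one move, and that move picks a given column with probability at most $2/(c'N)$. By (4.8), the probability is $O(\theta)N^{1-|s|}$.
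- It is the target reached by a group with pattern in $D$. A move ends at a given index with conditional probability at most $2/(c'N)$, since that index lies in at most one column of $M$. There are $O(\theta)N$ groups, so the probability is again $O(\theta)N^{1-|s|}$.
- It is $f+v$, where $v\in U\cap R_0$ and $f$ is the target reached by the group of $v$. By (4.8), the probability is at most $O(\theta)(2/(c'N))^{|s|-1}$.

Since $N^{1-|s|}\le Cx_s$, the total is $O(\theta)x_s$. Thus $|\Pr(s\in M^*)-y_s|=O(\theta)x_s$, and (4.3) holds for small $\theta$. ∎

**Proof of Theorem 4.1:** Write $\hat x$ as a nonnegative combination of generators of $\mathcal C(R)$. The coefficients of the main lists sum to $x_*=1$. They define a random matching $M'\subseteq X$ that covers $T$, has at most $t$ columns, and has types with sum $\equiv b$.

We insert the null lists one at a time, by iterated packing [18]. Throughout, the mean of $M'$ is at most $x$. Let $Z$ be the next null list and $\lambda_Z$ its coefficient. By (3.2), $\lambda_Z\le\eta\le1/4$, and $M'$ meets a column of $Z$ with probability at most $dt_0\eta\le1/4$. By Markov's inequality, $|M'|>4x(X)$ with probability at most $1/4$. We may therefore add $Z$ to $M'$ on an event of probability exactly $\lambda_Z$ on which neither of these happens.

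At the end, $M'$ has mean exactly $x$ on $X$, and $|M'|\le t+4x(X)$. The set $W$ that it covers satisfies all the hypotheses of Lemma 4.3.

Let $\mathcal E$ be the space of vectors $u$ that are supported on the plain columns with $x_s>0$ and satisfy $\sum_{s\ni v}u_s=0$ for all $v$. Give it the norm $\|u\|_x=\max|u_s|/x_s$, and put

$$\mathcal K=\{u\in\mathcal E:x+u\in P^d_I\}.$$

For $u\in\mathcal E$ with $\|u\|_x\le1/2$, apply Lemma 4.3 to $y=x+u$. The union $M'\cup M^*$ is a perfect matching of $R$. Its mean is $x+u'$, where $u'\in\mathcal K$ and $\|u'-u\|_x\le1/4$. In particular, $\mathcal K$ is a nonempty polytope.

If $0\notin\mathcal K$, some linear functional $\phi$ of norm one on $\mathcal E$ is positive on $\mathcal K$. Choose $u$ with $\|u\|_x=1/2$ and $\phi(u)=-1/2$. Then $\phi(u')\le-1/4$, a contradiction. Hence $x\in P^d_I$. ∎

## 5. Facets, Optimization and Matchings

Consider the points of $P^d$ that satisfy

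$$x_s\le CN^{1-|s|}\quad\text{for all }s.\tag{5.1}$$

Their pair sums are at most $3C/N$. At each index, the columns with $x_s<N^{1-|s|}/(6C)$ have total value at most $1/2$. Such points are therefore $(6C,3C/N)$-diffuse. Since bounded values of $N$ are handled directly, the conclusions of Theorem 3.2 hold for all of them.

**Theorem 5.1.** *For every $C$ there are $\delta>0$ and $r$ with the following property. Let $x\in P$. Suppose either that all components of $x$ are at most $C/n^2$, or that all but at most $C$ indices satisfy (1.2) and (1.3). Then in $O(n^3)$ steps one can partition each of $I,J,K$ into at most $r$ parts so that the following are equivalent, and decide whether they hold.*

*(i) $x\in P_I$.*

*(ii) The array of block sums of $x$ is a convex combination of nonnegative integer arrays whose sums over the slices, in each of the three directions, are the sizes of the parts.*

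*If they fail, one obtains a violated valid inequality whose coefficients are constant on the blocks. Its coefficients and right-hand side are integers of absolute value at most $r$.*

**Proof:** Take $d=3$ and $N=3n$. The point satisfies (5.1) with $9C$ in place of $C$, or is $(9C,\delta)$-diffuse. Apply Theorem 3.2, and refine its partition by $I,J,K$.

Clearly (i) implies (ii). Conversely, every integer array in (ii) is the array of block sums of an assignment. So if (ii) holds, $x$ satisfies every valid inequality that is constant on the blocks. The algorithm then returns no inequality, and $x\in P_I$. ∎

The odd hole facets of [2] are defined by splitting each of $I,J,K$ into two parts. Up to the number of parts and the size of the coefficients, this form is forced on every facet that reaches the region (5.1).

**Corollary 5.2.** *For every $C$ there is an $r$ such that the following holds. Let $\Phi$ be a facet of $P_I$, not defined by a nonnegativity constraint, that contains a point with all components at most $C/n^2$. Then $\Phi$ is defined by an inequality of the form described in Theorem 5.1.*

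**Proof:** The relative interior of $\Phi$ contains a point $x^\circ$ whose components lie strictly between 0 and $2C/n^2$. Approach $x^\circ$ by a sequence of points that lie in the affine hull of $P_I$ but outside $P_I$. Theorem 5.1, with $2C$, eventually applies to them. For given $n$, only finitely many inequalities can be returned, so one is violated infinitely often. It is tight at $x^\circ$ but not on all of $P_I$. Hence it defines $\Phi$. ∎

**Corollary 5.3.** *For fixed $d\geq 2$ and $C$, a linear function can be optimized exactly in polynomial time over the points of $P^d_I$ that satisfy (5.1) and any given linear constraints. In particular, the fractional chromatic index of a $d$-uniform hypergraph with $N$ vertices and maximum degree at least $N^{d-1}/C$ can be computed exactly in polynomial time.*

**Proof:** The first assertion follows from Theorem 3.2 and the equivalence of separation and optimization [10]. For the second, consider the vector with value $\lambda$ on the edges, $1-\lambda\deg(v)$ on each singleton $\{v\}$, and zero elsewhere. The reciprocal of the fractional chromatic index is the largest $\lambda$ for which this vector lies in $P^d_I$. Whenever the vector is nonnegative, it satisfies (5.1). ∎

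**Corollary 5.4.** *Fix $d\geq 2$ and $C$, and let $\delta$ be as in Theorem 3.2. Let $H\subseteq S$ contain the support of a given $(C,\delta)$-diffuse point of $P^d$. Then $H$ has a matching that misses a number of indices bounded in terms of $d$ and $C$. Whether $H$ has a perfect matching can be decided in $O(N^d)$ steps. Both conclusions hold for every regular $d$-uniform hypergraph of degree at least $N^{d-1}/C$.*

**Proof:** We may assume that $N$ is large. Property (3.3), applied to the labels of $R\setminus T$, gives a set $W\supseteq T$ with $|W|\le t$ and $\pi(W)\equiv b$. By Lemma 4.3 with $y=x$, $H$ contains a perfect matching of $R\setminus W$.

By Lemmas 3.3 and 4.3, $H$ has a perfect matching if and only if some main list consists of disjoint columns of $H$. To test this, proceed as follows for each kind. Select any column of $H$ of that kind. Then, for each of its indices, recurse on the columns that avoid this index, to depth $dt$.

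This selects a bounded subfamily in $O(N^d)$ steps. If some column of $H$ of the given kind avoids a prescribed set of at most $dt$ indices, then so does a selected one. It therefore suffices to search among the selected columns.

For a regular hypergraph of degree $\Delta$, give each edge the value $1/\Delta$. This point satisfies (5.1). ∎

## 6. Points That Are Not Diffuse

We finally show that some hypothesis of each of the types (1.2) and (1.3) is needed.

**Theorem 6.1.** *The separation problem for $P_I$ is NP-hard under Turing reductions when restricted to either of the following sets:*

*(i) the points of $P$ with all components at most $n^{\alpha-2}$, for any fixed $0<\alpha<1$;*

*(ii) the points of $P$ with all components at least $1/(Cn^2)$, for a sufficiently large fixed $C$.*

The points in (i) satisfy (1.3) for large $n$, and those in (ii) satisfy (1.2).

**Proof:** By [10], a separation algorithm for either set allows us to optimize over its intersection with $P_I$, also with prescribed components set to zero.

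(i) Take an instance of three-dimensional matching. For each of its triples $(i,j,k)$, introduce six new $m$-sets $I',I'',J',J'',K',K''$, and replace the triple by the five blocks

$$\{i\}\times J'\times K',\quad I'\times\{j\}\times K'',\quad I''\times J''\times\{k\},\quad I'\times J''\times K',\quad I''\times J'\times K''.$$

If an assignment uses $a_1,\dots,a_5$ triples from these blocks, then $a_1=a_2=a_3=m-a_4=m-a_5$. Both $a_1=0$ and $a_1=1$ can be realized. So the new instance is feasible exactly when the old one is.

Averaging a solution over the permutations of each new $m$-set gives a point of $P_I$ with components at most $m^{-2}$. For a polynomially large $m$, this is at most $n^{\alpha-2}$, where $n$ is the new order. Hence the old instance is feasible if and only if some point of $P_I$ as in (i) is supported on the new triples.

(ii) Mixing any assignment with the barycenter of $P_I$, with weights $1-1/C$ and $1/C$, gives a point as in (ii). Optimizing over these points thus approximates the size of a maximum three-dimensional matching within a factor $1-1/C$. For large $C$ this is NP-hard [4]. ∎

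The constants in our algorithm are very large, and we have not tried to reduce them. Moreover, a vertex of $P$ has fewer than $3n$ positive components, so it is not diffuse when $n$ is large. Algorithm 3.1 therefore does not replace the procedures of [1] in a cutting plane method based on vertex solutions. Those procedures find facets of three classes at every point, while Algorithm 3.1 accounts for all facets at the diffuse points.
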